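\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short convergence proof for the Picard-SHSS iteration method for absolute value equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Miao, Xiong and Wen proposed the Picard-SHSS method for the absolute value
equation $Ax-|x|=b$. Their theorem gives global convergence to a unique
solution when $A$ has positive definite Hermitian part, $\|A^{-1}\|_2<1$, and
the shift and the numbers of inner steps are large enough. We give a short
proof of the full theorem which quotes no solvability, fixed-point or spectral
radius theorem. Two triangle inequalities show that the fixed-point residual
decreases geometrically, and this gives existence and convergence together. An
example of order two shows that the constant in the condition on the inner
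steps cannot be improved.
\end{abstract}

\section{Introduction}\label{intro}

This note concerns the absolute value equation (AVE)
\begin{equation}\label{ave}
Ax-|x|=b,
\end{equation}
with data $A\in\mathbb{C}^{n\times n}$, $b\in\mathbb{C}^n$ and unknown
$x\in\mathbb{C}^n$, where $|x|=(|x_1|,\dots,|x_n|)^T$. It is the case $B=-I$ of
Rohn's equation $Ax+B|x|=b$ \cite{Rohn}, and for real data it is closely tied
to the linear complementarity problem. Through this connection, Mangasarian and
Meyer \cite{MM} showed that the real AVE has exactly one solution if
$\|A^{-1}\|_2<1$. A proof by the contraction principle can be found in
\cite{CYH}.

The Picard method \cite{RHF} for (\ref{ave}) iterates the map
\[
F(x)=A^{-1}(|x|+b),
\]
whose fixed points are the solutions. Its inexact versions replace the solve
with $A$ by an inner iteration. Following Bai and Yang \cite{BY}, Salkuyeh
\cite{Sal} used the Hermitian and skew-Hermitian splitting (HSS) iteration
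\cite{BGN} for this purpose. Miao, Xiong and Wen \cite{MXW} used the single-step
HSS iteration of Li and Wu \cite{LW}, and obtained the Picard-SHSS method and its
convergence theorem, which is Theorem~\ref{T1} below.

The proof in \cite{MXW} follows the pattern used for other inner iterations;
see \cite{Sal} and \cite[Theorem 3.1]{Gu}. It takes a solution $x^*$ from
\cite{MM} and a spectral radius bound from \cite{LW}. It then expands both the
new iterate and $x^*$ in powers of the inner iteration matrix, subtracts the
expansions, evaluates a matrix geometric sum, and regroups the terms to bound
the error.

Here we estimate the residual $x-F(x)$ instead of the error $x-x^*$, and we
compare each inner iteration with its own stationary point. The expansions, the
matrix sum and the regrouping then disappear. So does the separate solvability
theorem, since the estimate that gives convergence also produces the solution,
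for complex as well as real data. What is needed from \cite{LW} is a two-line
norm bound, which we prove.

The ideas used are classical. The argument is Banach's proof of the contraction
principle \cite{Ban}, carried out on the inexact iterates. Measuring the inner
error against the outer residual comes from inexact Newton methods \cite{DES},
whose semilocal theory also produces a solution \cite{FS}. Inexact Picard steps
are treated as perturbations of exact ones in \cite{Bir,HPSV}. For the real AVE,
Yu, Chen and Han \cite{YCH} analyse such steps through the error, assuming that
a solution exists and under a different condition, which involves $\|A\|_2$.
The contribution of this note is the direct proof of Theorem~\ref{T1} with its
original constant, and an example showing that this constant is sharp.

Section~\ref{S2} recalls the method and contains the whole proof.
Section~\ref{S3} gives the example.

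\section{The Picard-SHSS method}\label{S2}

From now on $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.
Write $A=H+S$ with
\[
H=\tfrac12(A+A^*),\qquad S=\tfrac12(A-A^*).
\]
We assume that $H$ is positive definite, so that $A$ is invertible. Let
$\lambda_{\min}$ be the least eigenvalue of $H$, and let $\sigma_{\max}=\|S\|$.

\medskip
\noindent{\bf The Picard-SHSS iteration method} \cite{MXW}: {\it Choose
$\alpha>0$, $x^{(0)}\in\mathbb{C}^n$ and positive integers $l_0,l_1,\dots$. For
each $k\ge0$, start from $x^{(k,0)}=x^{(k)}$, perform the inner steps
\begin{equation}\label{inner}
(\alpha I+H)x^{(k,l+1)}=(\alpha I-S)x^{(k,l)}+|x^{(k)}|+b,
\qquad 0\le l<l_k,
\end{equation}
and put $x^{(k+1)}=x^{(k,l_k)}$.}

\medskip
The iteration matrix of (\ref{inner}) is $T=(\alpha I+H)^{-1}(\alpha I-S)$.

\begin{theorem}[Miao, Xiong and Wen]\label{T1}
Suppose that $H$ is positive definite, that $\eta=\|A^{-1}\|<1$, and that
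\begin{equation}\label{alpha}
\alpha>\max\left\{0,\frac{\sigma_{\max}^2-\lambda_{\min}^2}{2\lambda_{\min}}\right\}.
\end{equation}
Then {\rm(\ref{ave})} has exactly one solution $x^*\in\mathbb{C}^n$, and there
is a positive integer $N$ such that
\begin{equation}\label{N}
\|T^s\|<\frac{1-\eta}{1+\eta}\qquad\text{for all }s\ge N.
\end{equation}
For every such $N$, every $x^{(0)}\in\mathbb{C}^n$ and all positive integers
$l_k$ with $\liminf_{k\to\infty}l_k\ge N$, the Picard-SHSS iterates $x^{(k)}$
converge to $x^*$.
\end{theorem}

\begin{proof}
Since $S^*=-S$, we have $\|(\alpha I-S)v\|^2=\alpha^2\|v\|^2+\|Sv\|^2$ for all
$v$. Hence, as in \cite{LW},
\[
\|T\|\le\|(\alpha I+H)^{-1}\|\,\|\alpha I-S\|
=\frac{\sqrt{\alpha^2+\sigma_{\max}^2}}{\alpha+\lambda_{\min}}<1,
\]
the last inequality by (\ref{alpha}). So an $N$ satisfying (\ref{N}) exists.
Fix any such $N$, and put $\theta=\|T^N\|$ and $q=\theta+\eta(1+\theta)$; then
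$q<1$ by (\ref{N}). After discarding finitely many iterates we have $l_k\ge N$,
and thus $\|T^{l_k}\|\le\theta$, for all $k$.

Let $d_k=\|x^{(k)}-F(x^{(k)})\|$. As $H+S=A$, the vector $F(x^{(k)})$ is
stationary for (\ref{inner}), so each inner step multiplies
$x^{(k,l)}-F(x^{(k)})$ by $T$. Therefore
\begin{equation}\label{step}
\|x^{(k+1)}-F(x^{(k)})\|\le\theta d_k,
\qquad\text{and so}\qquad
\|x^{(k+1)}-x^{(k)}\|\le(1+\theta)d_k.
\end{equation}
The map $F$ is $\eta$-Lipschitz, because
$\bigl||x_i|-|y_i|\bigr|\le|x_i-y_i|$. Consequently
\[
d_{k+1}\le\|x^{(k+1)}-F(x^{(k)})\|+\|F(x^{(k)})-F(x^{(k+1)})\|
\le\theta d_k+\eta(1+\theta)d_k=qd_k.
\]

Thus $d_k\le q^kd_0$, the step lengths in (\ref{step}) are summable, and
$x^{(k)}$ tends to a limit $x^*$ with $\|x^*-F(x^*)\|=\lim d_k=0$. In particular
a solution exists, since the choice $l_k\equiv N$ is always available. Any
solution $y$ satisfies $\|y-x^*\|=\|F(y)-F(x^*)\|\le\eta\|y-x^*\|$, so $y=x^*$.
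\end{proof}

The linear error estimate obtained in \cite{MXW} is not lost. Since
$d_k\le(1+\eta)\|x^{(k)}-x^*\|$, inequality (\ref{step}) gives
\begin{equation}\label{rate}
\|x^{(k+1)}-x^*\|\le\theta d_k+\eta\|x^{(k)}-x^*\|\le q\|x^{(k)}-x^*\|
\qquad\text{whenever }l_k\ge N.
\end{equation}

The residual-updating variant in \cite{MXW} is (\ref{inner}) written in the
unknowns $x^{(k,l)}-x^{(k)}$. It has the same outer iterates, so it is covered
as well. In terms of the residual $b^{(k)}=|x^{(k)}|+b-Ax^{(k)}$ used there, the
quantity estimated above is $d_k=\|A^{-1}b^{(k)}\|$.

\section{A numerical example}\label{S3}

The following example is computed exactly and is not needed for the proof. It
shows that the triangle inequalities above give the best bound in terms of
$\eta$ and $\theta$. For $\lambda,\sigma>0$ take
\[
A=\begin{pmatrix}\lambda&\sigma\\-\sigma&\lambda\end{pmatrix},\qquad
x^*=\begin{pmatrix}1\\-1\end{pmatrix},\qquad
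b=Ax^*-|x^*|,\qquad \alpha=\sigma,\qquad l_k\equiv4.
\]
Then $\eta=(\lambda^2+\sigma^2)^{-1/2}$, and
\[
T=\frac{\sigma}{\sigma+\lambda}\begin{pmatrix}1&-1\\1&1\end{pmatrix}
\]
is a multiple of the rotation through $\pi/4$. Hence $T^4=-\theta I$ and
$\|T^s\|=\theta^{s/4}$, where $\theta=4\sigma^4/(\sigma+\lambda)^4$. By choosing
first the ratio $\sigma/\lambda$ and then the scale of $A$, we can give $\theta$
and $\eta$ any values in $(0,1)$. Condition (\ref{alpha}) then holds, because
$\theta<1$ means $2\sigma^2<(\sigma+\lambda)^2$.

Let $D=\operatorname{diag}(1,-1)$. The symmetric matrix
$DA=\left(\begin{smallmatrix}\lambda&\sigma\\ \sigma&-\lambda\end{smallmatrix}\right)$
has eigenvalues $\pm1/\eta$, so there is a real unit vector $v$ with
$A^{-1}Dv=-\eta v$. Suppose that $x^{(k)}=x^*+tv$ with $-1\le t\le1$. Then
$|x^{(k)}|=|x^*|+tDv$, so $F(x^{(k)})=x^*-\eta tv$ and
\[
x^{(k+1)}=F(x^{(k)})+T^4\bigl(x^{(k)}-F(x^{(k)})\bigr)=x^*-qtv,
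\qquad q=\theta+\eta(1+\theta).
\]
If $q\le1$, the initial guess $x^{(0)}=x^*+v$ therefore gives
\[
x^{(k)}=x^*+(-q)^kv,\qquad k=0,1,2,\dots.
\]

For $\theta<(1-\eta)/(1+\eta)$, equality holds in (\ref{rate}) at every step.
For $\theta=(1-\eta)/(1+\eta)$ we have $q=1$, and the iterates alternate between
$x^*+v$ and $x^*-v$. One instance is $\lambda=\sigma=5/(3\sqrt2)$, where
$\eta=3/5$ and $\theta=1/4$. Thus, for every $\eta\in(0,1)$, Theorem~\ref{T1}
becomes false if $<$ is replaced by $\le$ in (\ref{N}).

\end{document}
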